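\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Dynamic Local Regret Analysis for Asynchronous Gradient Descent:\\ A Square-Root Law for Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous gradient descent applies every gradient on arrival, however stale it is. Its known guarantees require a stepsize inversely proportional to the delay. We show that for a broad class of random delays a square root of the delay suffices. For independent delays drawn from any mixture of geometric laws, we determine, up to an absolute constant, the largest stepsize that is stable on all $L$-smooth convex functions. It is at least $1/(10L\sqrt{s})$, where $s$ is one plus the median delay, even if the mean delay is infinite. For $M$ identical workers with exponential computation times, the threshold is $(1+o(1))\sqrt{2/M}/L$. With exact gradients and condition number $\kappa$, the best constant stepsize then needs $\Theta(M+\sqrt M\kappa)$ updates per digit of accuracy, against the known bound $\mathcal O(M\kappa)$. We also give bounds for noisy gradients and bounds with high probability. The proofs use the time-smoothed gradients and the dynamic local regret of online meta-learning.
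\end{abstract}

\section{Introduction}
When many workers train one model, a server can avoid waiting for the slowest of them by applying gradients as they arrive \cite{tba,ad}. The price is \emph{staleness}. The update is
\begin{equation}\label{eq:upd}
x_{t+1}=x_t-\eta\big(\nabla f(x_{t-\tau_t})+\xi_t\big),
\end{equation}
where $\tau_t$ is a delay and $\xi_t$ is noise. The basic question is how far the delays force the stepsize $\eta$ down.

For a fixed delay $\tau$ the answer is known. The stepsize must be of order $1/(L\tau)$, and the deterministic part of the complexity is multiplied by $\tau$ \cite{ass,sk}. For arbitrary delays, the maximum delay has been replaced by the average delay or the number of workers \cite{cohen,ksj,mbew}, and by quantiles of the delay \cite{agk}, through rules that discard or shrink stale gradients. The dependence stays linear. With $M$ workers, a $\mu$-strongly convex objective and noise variance $\sigma^2$, the best bound we know for asynchronous \textsc{Sgd} is
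\begin{equation}\label{eq:old}
\tilde{\mathcal O}\big(M\kappa+\sigma^2/(\mu\epsilon)\big)
\end{equation}
updates for accuracy $\epsilon$ \cite{mbew}.

Analyses of random delays have not improved this scaling. Those in \cite{hy,pxyy} allow unbounded delays, but their stepsizes shrink with moments of the delay. Exponential computation times are treated in \cite{dutta} under a hypothesis on the trajectory that bounds the staleness error by the current gradient. The closest work is that of Mitliagkas et al.\ \cite{mzhr}. They observed that geometric delays make the \emph{expected} update follow the heavy-ball recursion. This suggests that larger stepsizes might be stable. An identity between means does not control fluctuations, however, and to our knowledge the true stepsize threshold and rate have remained open.

Our tool comes from online learning. Local regret \cite{hsz} measures the gradient of a window of past losses at the current point. Dynamic local regret \cite{azf} instead takes each gradient at its own iterate, with exponential weights. Nazari and Khorram \cite{nk} brought this notion to online meta-learning. Their method draws fresh stochastic gradients at the stale iterates, and their analysis telescopes the weighted average of the stale losses. Under geometric delays, \eqref{eq:upd} is a one-sample version of that estimator. We adopt their way of measuring progress, but use none of their regret bounds.

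Other ingredients have precedents. Spreading out a delay is known to stabilize linear differential equations \cite{bbm}. Our filter inequalities are in the spirit of kernels of positive type \cite{ns} and of the multipliers of \cite{zf}. Averages of stale lower models appear in \cite{mairal}. For finite sums, \cite{slb} found that refreshing stored gradients in random order permits much larger steps than cyclic order.

In this paper we determine the threshold in two models. For independent delays with a completely monotone law, Theorems~\ref{th:iid} and~\ref{th:iidlow} place it between $\Gamma/(4L)$ and $7\Gamma/L$, for an explicit functional $\Gamma$ of the law. No moment of the delay is needed. For $M$ memoryless workers, Theorems~\ref{th:work} and~\ref{th:worklow} give the leading constant of the threshold and replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\tilde{\mathcal O}\bigg(M+\sqrt M\kappa+\frac{\sigma^2}{\mu\epsilon}+\sqrt{M\kappa\cdot\frac{\sigma^2}{\mu\epsilon}}\bigg).
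\end{equation}
The first two terms cannot be improved by any constant stepsize. Theorem~\ref{th:hp} gives guarantees for single runs. All results concern the plain recursion \eqref{eq:upd}, which never observes the delays. The lower bounds do not apply to servers that filter gradients by their time stamps.

\medskip\noindent\textbf{Outline.} Section~\ref{s:pre} introduces the delay laws and time smoothing. Section~\ref{s:alg} describes the two models. Sections~\ref{s:exp} and~\ref{s:hp} state the results in expectation and with high probability, and Section~\ref{s:con} concludes. All proofs are in the supplementary material.

\subsection{Notation}
The norm is Euclidean. We write $f^*=\inf f$, $g_t=\nabla f(x_t)$, $e_t=f(x_t)-f^*$, $\Delta=e_0$ and $\gamma=\eta L$. Time starts at $0$, and $g_t=0$ for $t<0$. The sum $\sum_{t<T}$ runs over $0\le t<T$. The symbol $\E_t$ denotes expectation given everything before step $t$.

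\section{Preliminaries}\label{s:pre}
\subsection{Completely Monotone Delays}
A law $p_r=\Prb(\tau=r)$ on $\{0,1,\dots\}$ is \emph{completely monotone} if it is a mixture of geometric laws:
\begin{equation}\label{eq:cm}
p_r=\int\lambda(1-\lambda)^r\,\nu(d\lambda)
\end{equation}
for a probability measure $\nu$ on $(0,1]$. The integer part of any mixture of exponential variables has this form. Examples include the Pareto (Lomax) laws of every tail index and the Weibull laws of shape at most one, which are standard models of long-tailed network behavior \cite{fw}.

For $b\in(0,1]$, define
\[
A_1(b)=\int\min\{1,\lambda/b\}\,\nu(d\lambda),\qquad A_2(b)=\int\min\{1,\lambda/b\}^2\,\nu(d\lambda).
\]
Then $0<A_1^2\le A_2\le A_1\le1$. Both functions are continuous and nonincreasing, and they tend to $1$ as $b\to0$. Hence there is a unique $b_*\in(0,1]$ with
\begin{equation}\label{eq:Gamma}
A_1(b_*)A_2(b_*)=b_*,\qquad\text{and we set}\qquad \Gamma=A_2(b_*).
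\end{equation}
For a single geometric law, $b_*=\lambda^{3/4}$ and $\Gamma=\sqrt\lambda=(1+\E\tau)^{-1/2}$.

\subsection{Time Smoothing and Dynamic Local Regret}
For $\lambda\in(0,1]$, the time-smoothed gradient and its dynamic local regret are
\[
m_t^\lambda=\sum_{r\ge0}\lambda(1-\lambda)^rg_{t-r},\qquad DLR^\lambda(T)=\sum_{t<T}\|m_t^\lambda\|^2 .
\]
These are the quantities of \cite{azf,nk} for a fixed loss, an infinite window and weight $\alpha=1-\lambda$.

We change their surrogate by replacing each stale loss with its tangent plane. Let $\ell_t(x)=f(x_t)+\ip{g_t}{x-x_t}$ for $t\ge0$ and $\ell_t\equiv f^*$ for $t<0$. Put
\[
S_t^\lambda=\sum_{r\ge0}\lambda(1-\lambda)^r\ell_{t-r},\qquad G_t^\lambda=f(x_t)-S_t^\lambda(x_t).
\]
For convex $f$, the function $S^\lambda_t$ is an affine minorant of $f$ with slope $m_t^\lambda$. If $f$ is also $L$-smooth, every affine minorant $\ell$ with slope $y$ satisfies
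\begin{equation}\label{eq:minor}
\|\nabla f(x)-y\|^2\le 2L\big(f(x)-\ell(x)\big).
\end{equation}
This follows by taking a gradient step with stepsize $1/L$ on the nonnegative function $f-\ell$. Thus the gap $G_t^\lambda$ controls the part of the gradient that smoothing removes.

\section{Algorithm}\label{s:alg}
Algorithm~\ref{a:iid} is \eqref{eq:upd} with independent delays. When $\tau_t>t$ there is no gradient to deliver, which explains the convention $g_t=0$ for $t<0$. Algorithm~\ref{a:work} is a parameter server with $M$ workers whose computation times are independent and exponential with a common rate. By memorylessness, the next worker to finish is uniform and independent of the past. The resulting delays are not independent, so this model needs its own proof.

\begin{algorithm}[ht]
\caption{Gradient Descent with Independent Delays}\label{a:iid}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0\in\R^d$, stepsize $\eta>0$.
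\FOR{$t=0,1,\dots$}
\STATE A delay $\tau_t$ with law \eqref{eq:cm} is drawn independently of the past.
\STATE $x_{t+1}=x_t-\eta(g_{t-\tau_t}+\xi_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Asynchronous \textsc{Sgd} with $M$ Memoryless Workers}\label{a:work}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0\in\R^d$, stepsize $\eta>0$. Every worker $j$ holds $\phi_0^j=x_0$.
\FOR{$t=0,1,\dots$}
\STATE A uniformly random worker $i$ finishes, independently of the past.
\STATE $x_{t+1}=x_t-\eta(\nabla f(\phi_t^i)+\xi_t)$.
\STATE $\phi_{t+1}^i=x_{t+1}$, and $\phi_{t+1}^j=\phi_t^j$ for $j\ne i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assum}\label{as:noise}
Given the past and the delay or worker drawn at step $t$, the noise $\xi_t$ has mean zero and second moment at most $\sigma^2$.
\end{assum}
In both models $\E_t[x_{t+1}-x_t]=-\eta m_t$, where $m_t$ averages gradients at their own iterates. Specifically, $m_t=\int m_t^\lambda\,\nu(d\lambda)$ for Algorithm~\ref{a:iid}, and $m_t=\frac1M\sum_j\nabla f(\phi_t^j)$ for Algorithm~\ref{a:work}.

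\section{Convergence Analysis in Expectation}\label{s:exp}
\begin{assum}\label{as:f}
The function $f:\R^d\to\R$ is convex and bounded below, and $\nabla f$ is $L$-Lipschitz.
\end{assum}
Rates for function values also use the following consequence of $\mu$-strong convexity.
\begin{assum}\label{as:qg}
There are a minimizer $x^*$ and $\mu\in(0,L]$ with $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$. We write $\kappa=L/\mu$.
\end{assum}

We begin with independent delays. The first lemma compares different smoothing rates and holds for any sequence of vectors.
\begin{lem}\label{l:filter}
Let $Y_\lambda=\sum_{t<T}\ip{g_t}{m_t^\lambda}$. For all $\lambda,b\in(0,1]$,
\begin{enumerate}
\item[(a)] $Y_\lambda\ge DLR^\lambda(T)+\frac{1-\lambda}{2\lambda}\|m^\lambda_{T-1}\|^2$,
\item[(b)] $Y_\lambda\ge\min\{1,\lambda/b\}^2\,Y_b$,
\item[(c)] $\sum_{t<T}\ip{m_t^b}{m_t^\lambda}\le 2Y_\lambda+2\min\{1,\lambda/b\}\,Y_b$.
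\end{enumerate}
\end{lem}

The next lemma bounds the dynamic local regret and the gaps at every smoothing rate $b$. The algorithm does not use $b$, so we are free to choose it in the analysis.
\begin{lem}\label{l:dlr}
Run Algorithm~\ref{a:iid} under Assumptions~\ref{as:noise} and~\ref{as:f}. Let $X=\sum_{t<T}\E\|g_t\|^2$ and $R=\Delta+\frac{L\eta^2}2(X+T\sigma^2)$. For every $b\in(0,1]$,
\[
\E\,DLR^b(T)\le\E Y_b\le\frac{R}{\eta A_2(b)},\qquad \sum_{t<T}\E G_t^b\le\frac{4A_1(b)}{bA_2(b)}\,R .
\]
\end{lem}

\begin{thm}[Independent delays]\label{th:iid}
Run Algorithm~\ref{a:iid} under Assumptions~\ref{as:noise} and~\ref{as:f}. Suppose that for some $b\in(0,1]$,
\begin{equation}\label{eq:cond}
\frac{\gamma}{A_2(b)}\Big(1+\frac{4\gamma A_1(b)}b\Big)\le\frac12 .
\end{equation}
Then, with $\Delta_T=\Delta+TL\eta^2\sigma^2/2$,
\[
\sum_{t<T}\E\|g_t\|^2\le\frac{4\Delta_T}{A_2(b)}\Big(\frac1\eta+\frac{4LA_1(b)}b\Big).
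\]
If Assumption~\ref{as:qg} also holds, then
\[
\sum_{t<T}\E e_t\le\frac{4\Delta_T}{A_2(b)}\Big(\frac1{\eta\mu}+\frac{4A_1(b)}b\Big).
\]
\end{thm}

\begin{cor}\label{c:iid}
Run Algorithm~\ref{a:iid} with $\sigma=0$ under Assumption~\ref{as:f}.
\begin{enumerate}
\item[(a)] If $\eta\le\Gamma/(4L)$, then $\sum_{t\ge0}\E\|g_t\|^2\le8\Delta/(\eta\Gamma)$.
\item[(b)] Let $s$ be the least integer with $\Prb(\tau<s)\ge1/2$. Every $\eta\le1/(10L\sqrt s)$ satisfies \eqref{eq:cond} with $b=1/s$. For $\eta=1/(10L\sqrt s)$ and under Assumption~\ref{as:qg},
\[
\sum_{t\ge0}\E e_t\le32\,(s+5\sqrt s\,\kappa)\,\Delta .
\]
\end{enumerate}
\end{cor}
We bound sums because heavy tails exclude a linear rate in mean square. Indeed, $\E\|x_{t+1}-x_t\|^2\ge\eta^2p_t\|g_0\|^2$. The stepsize in part (a) is optimal up to a constant for every completely monotone law.

\begin{thm}[Independent delays, converse]\label{th:iidlow}
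Run Algorithm~\ref{a:iid} on $f(x)=Lx^2/2$ with $\sigma=0$ and $x_0\ne0$. If $\eta\ge7\Gamma/L$, then $\limsup_t(\E x_t^2)^{1/t}>1$.
\end{thm}

Some condition on the shape of the law is necessary. A flat window brings back the linear dependence.
\begin{prop}\label{p:flat}
Replace \eqref{eq:cm} by the uniform law on $\{0,\dots,w-1\}$, and let $\sigma=0$, $x_0\neq0$. If $\eta\ge\pi^2/(2wL)$, there is $a\in(0,L]$ such that $\E x_t\not\to0$ on $f(x)=ax^2/2$.
\end{prop}

We turn to Algorithm~\ref{a:work}. Here the workers themselves form the window. Let $S_t$ be the average of the tangent planes of $f$ at $\phi_t^1,\dots,\phi_t^M$, so that its slope is $m_t$. Define
\begin{gather*}
G_t=f(x_t)-S_t(x_t),\qquad Q_t=\frac1M\sum_j\|\nabla f(\phi_t^j)\|^2,\qquad H_t=\frac{L\eta^2}2(Q_t+\sigma^2),\\
K_t=\frac{\eta}{2M}\big(\|Mm_t-g_t\|^2+MQ_t-\|g_t\|^2\big),\qquad V_t=G_t+K_t+\frac{Q_t}{2L}+\frac{e_t}{\gamma M}.
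\end{gather*}
For a process $Z$ write $\D Z=\E_tZ_{t+1}-Z_t$. We omit the index $t$ when it is clear.

\begin{lem}\label{l:drift}
Run Algorithm~\ref{a:work} under Assumptions~\ref{as:noise} and~\ref{as:f}. Then $0\le K\le\eta M\|m\|^2+\eta Q$, and
\begin{enumerate}
\item[(a)] $\D(e+K)\le-\eta\|m\|^2+H$,
\item[(b)] $\D(G+K+e/M)\le-G/M+H$,
\item[(c)] $\D V\le-Q/(LM)+H+\eta\sigma^2/M$.
\end{enumerate}
For $f(x)=Lx^2/2$ and $\sigma=0$, we have exactly $\D V=\frac{Q}{2LM}(M\gamma^2-2-\gamma)$.
\end{lem}
Part (a) is the dynamic local regret inequality of this model. Part (c) explains the square root: the energy $V$ gains $\gamma^2Q/(2L)$ per step and loses $Q/(LM)$.

\begin{thm}[Memoryless workers]\label{th:work}
Run Algorithm~\ref{a:work} under Assumptions~\ref{as:noise} and~\ref{as:f} with $\eta<\sqrt{2/M}/L$, and let $\theta=1-M\gamma^2/2$. If $\sigma=0$, then $\sum_{t\ge0}\E\|g_t\|^2<\infty$. Under Assumption~\ref{as:qg}, and for any $\sigma$,
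\[
\E f(\bar x_T)-f^*\le\frac{6\sqrt M\,\Delta}{\exp(\rho T)-1}+\frac{12\,\eta\sigma^2(1+M\gamma)}{\theta},\qquad \rho=\frac{\theta}{28\,(M+1/(\eta\mu))}.
\]
Here $\bar x_T$ is the average of $x_0,\dots,x_{T-1}$ with weights proportional to $(1-\rho)^{-t}$.
\end{thm}

\begin{cor}\label{c:work}
Under Assumptions~\ref{as:noise}--\ref{as:qg}, take $\eta=\min\big\{\frac1{L\sqrt M},\frac{\epsilon}{72\sigma^2},\sqrt{\frac{\epsilon}{72ML\sigma^2}}\big\}$. Then $\E f(\bar x_T)-f^*\le\epsilon$ as soon as
\[
T\ge56\Big(M+\frac1{\eta\mu}\Big)\ln\Big(1+\frac{18\sqrt M\Delta}\epsilon\Big),
\]
which is of the order \eqref{eq:new}.
\end{cor}
The last term of \eqref{eq:new} is the geometric mean of the two terms of \eqref{eq:old}. So, up to logarithms, \eqref{eq:new} is never worse. For large $M$ and $\kappa$, it is of smaller order whenever $\sigma^2/(\mu\epsilon)=o(M\kappa)$.

\begin{thm}[Memoryless workers, converse]\label{th:worklow}
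Run Algorithm~\ref{a:work} with $\sigma=0$.
\begin{enumerate}
\item[(a)] Let $f(x)=Lx^2/2$ and $x_0\ne0$. If $\gamma\ge\frac{1+\sqrt{1+8M}}{2M}=\sqrt{2/M}+\mathcal O(1/M)$, then $\E x_t^2\not\to0$.
\item[(b)] Let $M\ge2$, $f(u,v)=(Lu^2+\mu v^2)/2$ and $x_0=(1,1)$. For every $\eta>0$,
\[
\limsup_t\big(\E\|x_t\|^2\big)^{1/(2t)}\ge1-\frac{9}{M+\sqrt M\kappa}.
\]
\end{enumerate}
\end{thm}

\section{Convergence Analysis with High Probability}\label{s:hp}
With these stepsizes an unlucky order of arrivals can increase the error, so a guarantee for one run is of interest. For exact gradients, the following bounds hold at all times simultaneously.

\begin{thm}\label{th:hp}
Let $\sigma=0$ and $\delta\in(0,1)$, and let Assumptions~\ref{as:f} and~\ref{as:qg} hold.
\begin{enumerate}
\item[(a)] For Algorithm~\ref{a:iid} with $\eta=1/(10L\sqrt s)$, we have $x_t\to x^*$ almost surely. With probability at least $1-\delta$,
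\[
f\Big(\frac1T\sum_{t<T}x_t\Big)-f^*\le\frac{32(s+5\sqrt s\kappa)\Delta}{\delta T}\qquad\text{for all }T\ge1.
\]
\item[(b)] For Algorithm~\ref{a:work} with $\eta=1/(L\sqrt M)$, with probability at least $1-\delta$,
\[
f(x_t)-f^*\le\frac{168(\sqrt M+\kappa)\Delta}{\delta}\exp\Big(-\frac{t}{56(M+\sqrt M\kappa)}\Big)\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{thm}
In part (b) the number of updates depends only logarithmically on $1/\delta$, and no averaging is needed.

\section{Conclusion}\label{s:con}
We used time-smoothed gradients to find the mean-square stepsize threshold of asynchronous gradient descent. It is determined up to a constant for every completely monotone delay law, and asymptotically exactly for identical memoryless workers. For those workers the noiseless rate is also tight. We have not shown that the mixed noise term in \eqref{eq:new} is necessary. Nonconvex objectives and workers of unequal speeds remain open.

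\begin{thebibliography}{99}\small
\bibitem{tba} J. Tsitsiklis, D. Bertsekas, and M. Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE Trans. Automat. Control}, 1986.
\bibitem{ad} A. Agarwal and J. Duchi, ``Distributed delayed stochastic optimization,'' \emph{NeurIPS}, 2011.
\bibitem{ass} Y. Arjevani, O. Shamir, and N. Srebro, ``A tight convergence analysis for stochastic gradient descent with delayed updates,'' \emph{ALT}, 2020.
\bibitem{sk} S. Stich and S. P. Karimireddy, ``The error-feedback framework: SGD with delayed gradients,'' \emph{JMLR}, 2020.
\bibitem{cohen} A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, ``Asynchronous stochastic optimization robust to arbitrary delays,'' \emph{NeurIPS}, 2021.
\bibitem{ksj} A. Koloskova, S. Stich, and M. Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' \emph{NeurIPS}, 2022.
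\bibitem{mbew} K. Mishchenko, F. Bach, M. Even, and B. Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' \emph{NeurIPS}, 2022.
\bibitem{agk} A. Attia, O. Gaash, and T. Koren, ``Faster stochastic optimization with arbitrary delays via asynchronous mini-batching,'' arXiv preprint, 2024.
\bibitem{hy} R. Hannah and W. Yin, ``On unbounded delays in asynchronous parallel fixed-point algorithms,'' \emph{J. Sci. Comput.}, 2018.
\bibitem{pxyy} Z. Peng, Y. Xu, M. Yan, and W. Yin, ``On the convergence of asynchronous parallel iteration with unbounded delays,'' \emph{J. Oper. Res. Soc. China}, 2019.
\bibitem{dutta} S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar, ``Slow and stale gradients can win the race,'' \emph{AISTATS}, 2018.
\bibitem{mzhr} I. Mitliagkas, C. Zhang, S. Hadjis, and C. R\'e, ``Asynchrony begets momentum, with an application to deep learning,'' \emph{Allerton}, 2016.
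\bibitem{hsz} E. Hazan, K. Singh, and C. Zhang, ``Efficient regret minimization in non-convex games,'' \emph{ICML}, 2017.
\bibitem{azf} S. Aydore, T. Zhu, and D. Foster, ``Dynamic local regret for non-convex online forecasting,'' \emph{NeurIPS}, 2019.
\bibitem{nk} P. Nazari and E. Khorram, ``Dynamic regret analysis for online meta-learning,'' arXiv preprint, 2021.
\bibitem{bbm} S. Bernard, J. B\'elair, and M. Mackey, ``Sufficient conditions for stability of linear differential equations with distributed delay,'' \emph{Discrete Contin. Dyn. Syst. B}, 2001.
\bibitem{ns} J. Nohel and D. Shea, ``Frequency domain methods for Volterra equations,'' \emph{Adv. Math.}, 1976.
\bibitem{zf} G. Zames and P. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, 1968.
\bibitem{mairal} J. Mairal, ``Optimization with first-order surrogate functions,'' \emph{ICML}, 2013.
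\bibitem{slb} M. Schmidt, N. Le Roux, and F. Bach, ``Minimizing finite sums with the stochastic average gradient,'' \emph{Math. Program.}, 2017.
\bibitem{fw} A. Feldmann and W. Whitt, ``Fitting mixtures of exponentials to long-tail distributions to analyze network performance models,'' \emph{Perform. Eval.}, 1998.
\end{thebibliography}

\appendix
\newpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
Since $\nabla f$ is Lipschitz, every iterate has a finite second moment, by induction. All finite-horizon expectations below are therefore finite. Throughout, $\alpha=1-\lambda$ and $\beta=1-b$. The kernel $h_\lambda$ is defined in Lemma~\ref{l:kernel} at the end.

\subsection*{Details of Section~\ref{s:exp}}
\subsubsection*{PROOF OF LEMMA~\ref{l:filter}}
Write $u_t=m_t^\lambda$ and $v_t=m_t^b$. Then $u_t=\lambda g_t+\alpha u_{t-1}$, $v_t=bg_t+\beta v_{t-1}$ and $u_{-1}=v_{-1}=0$.

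(a) We have $g_t=u_t+\frac\alpha\lambda(u_t-u_{t-1})$ and $\ip{u_t-u_{t-1}}{u_t}\ge\frac12(\|u_t\|^2-\|u_{t-1}\|^2)$. Take the inner product of $g_t$ with $u_t$ and sum.

(b) By Parseval's identity,
\[
Y_\lambda=\frac1{2\pi}\int_{-\pi}^{\pi}h_\lambda(\omega)\Big\|\sum_{t<T}g_t\,\mathrm e^{-\mathrm it\omega}\Big\|^2d\omega .
\]
Lemma~\ref{l:kernel} gives $h_\lambda\ge\min\{1,\lambda/b\}^2h_b$.

(c) Since $\alpha u_{t-1}=u_t-\lambda g_t$ and $\beta v_{t-1}=v_t-bg_t$,
\[
\ip{u_t}{v_t}-\alpha\beta\ip{u_{t-1}}{v_{t-1}}=b\ip{g_t}{u_t}+\lambda\ip{g_t}{v_t}-b\lambda\|g_t\|^2 .
\]
Summing gives
\[
(1-\alpha\beta)\sum_{t<T}\ip{u_t}{v_t}\le bY_\lambda+\lambda Y_b-\alpha\beta\ip{u_{T-1}}{v_{T-1}}.
\]
By Young's inequality and (a),
\[
-\alpha\beta\ip{u_{T-1}}{v_{T-1}}\le\frac{b\alpha}{2\lambda}\|u_{T-1}\|^2+\frac{\lambda\beta}{2b}\|v_{T-1}\|^2\le bY_\lambda+\lambda Y_b .
\]
The claim follows because $Y_\lambda,Y_b\ge0$ and $1-\alpha\beta\ge\max\{b,\lambda\}$. \qed

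\subsubsection*{PROOF OF LEMMA~\ref{l:dlr}}
Write $A_k=A_k(b)$ and $Y=\int Y_\lambda\,d\nu=\sum_{t<T}\ip{g_t}{m_t}$. By smoothness,
\[
\E_te_{t+1}\le e_t-\eta\ip{g_t}{m_t}+\frac{L\eta^2}2\Big(\sum_rp_r\|g_{t-r}\|^2+\sigma^2\Big).
\]
Summing over $t<T$ gives
\begin{equation}\label{eq:R}
\E[e_T+\eta Y]\le R .
\end{equation}
Integrating Lemma~\ref{l:filter}(b) against $\nu$ gives $Y\ge A_2Y_b\ge0$. Together with Lemma~\ref{l:filter}(a), this proves the first claim.

For the second, let $G_t'=f(x_t)-S^b_{t-1}(x_t)\ge0$. Since $S_t^b=b\ell_t+\beta S^b_{t-1}$ and $\ell_t(x_t)=f(x_t)$,
\[
G_t^b=\beta G_t'\le G_t',\qquad S_t^b(x_t)=S_{t-1}^b(x_t)+bG_t'.
\]
Now $S_t^b$ has slope $m_t^b$ and $S^b_{-1}\equiv f^*$. Telescoping therefore yields
\[
b\sum_{t=0}^TG_t'+\sum_{t<T}\ip{m_t^b}{x_{t+1}-x_t}=S_T^b(x_T)-f^*\le e_T .
\]
Take expectations and integrate Lemma~\ref{l:filter}(c) against $\nu$:
\[
b\sum_{t<T}\E G_t^b\le\E\Big[e_T+\eta\sum_{t<T}\ip{m_t^b}{m_t}\Big]\le\E[e_T+2\eta Y+2\eta A_1Y_b]\le\frac{4A_1}{A_2}R .
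\]
The last step uses $Y_b\le Y/A_2$, $A_2\le A_1$ and \eqref{eq:R}. \qed

\subsubsection*{PROOF OF THEOREM~\ref{th:iid}}
By \eqref{eq:minor} applied to $S_t^b$,
\[
\|g_t\|^2\le\|g_t-m_t^b\|^2+2\ip{g_t}{m_t^b}\le2LG_t^b+2\ip{g_t}{m_t^b}.
\]
Lemma~\ref{l:dlr} then gives
\[
X\le\frac{2R}{A_2}\Big(\frac1\eta+\frac{4LA_1}b\Big).
\]
By \eqref{eq:cond}, this implies $\frac{L\eta^2}2X\le R/2$. Hence $R\le2\Delta_T$, and the first bound follows.

Under Assumption~\ref{as:qg}, the inequality $S_t^b(x^*)\le f^*$ gives
\[
e_t\le G_t^b+\ip{m_t^b}{x_t-x^*}\le G_t^b+\frac{\|m_t^b\|^2}\mu+\frac{e_t}2 .
\]
So $e_t\le2G_t^b+2\|m_t^b\|^2/\mu$. Sum over $t$ and apply Lemma~\ref{l:dlr} with $R\le2\Delta_T$. \qed

\subsubsection*{PROOF OF COROLLARY~\ref{c:iid}}
(a) At $b=b_*$ we have $A_2=\Gamma$ and $A_1/b=1/\Gamma$. The left side of \eqref{eq:cond} is $\frac\gamma\Gamma(1+\frac{4\gamma}\Gamma)\le\frac12$. Also $4L/\Gamma\le1/\eta$. Apply Theorem~\ref{th:iid}.

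(b) Since $1-(1-\lambda)^s\le\min\{1,\lambda s\}$, we have $A_1(1/s)\ge\Prb(\tau<s)\ge1/2$. From $A_2\ge A_1^2$ we get $1/A_2\le4$ and $A_1/A_2\le2$. The left side of \eqref{eq:cond} is thus at most $4\gamma+8s\gamma^2\le0.48$. Theorem~\ref{th:iid} bounds the sum by $4\Delta(4/(\eta\mu)+8s)$, which is the claim. \qed

\subsubsection*{PROOF OF THEOREM~\ref{th:iidlow}}
Set $x_t=0$ for $t<0$, so that $x_{t+1}=x_t-\gamma x_{t-\tau_t}$ for $t\ge0$. Suppose the conclusion fails. Then $W(q)=\sum_{t\ge0}q^t\E x_t^2$ is finite and positive for all $q\in(0,1)$.

\emph{Step 1: limiting correlations.} Let $c_k(q)=W(q)^{-1}\sum_tq^t\E[x_tx_{t-k}]$. Then $c_0(q)=1$, and $|c_k(q)|\le1$ by Cauchy--Schwarz. For $j,k\ge0$,
\begin{equation}\label{eq:toep}
\sum_{t\ge0}q^t\E[x_{t-j}x_{t-k}]=q^{\min\{j,k\}}c_{|j-k|}(q)W(q).
\end{equation}
Choose a sequence $q\uparrow1$ along which every $c_k(q)$ has a limit $c_k$. By \eqref{eq:toep}, the matrix $(c_{|j-k|})$ is positive semidefinite. Herglotz's theorem gives a probability measure $\chi$ with $c_k=\int\cos(k\omega)\,\chi(d\omega)$. Define
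\[
y_\lambda=\sum_{r\ge0}\lambda\alpha^rc_r=\int h_\lambda\,d\chi,\qquad y'_\lambda=y_\lambda-\lambda/2 .
\]
By Lemma~\ref{l:kernel}, $y'_\lambda\ge0$, $y_\lambda\le1$, and $y_\lambda\le(\lambda/b)^2y_b$ whenever $\lambda\ge b$.

\emph{Step 2: moment equations.} Square the recursion, take expectations, multiply by $q^{t+1}$ and sum:
\[
W(q)-x_0^2=qW(q)\Big(1-2\gamma\sum_rp_rc_r(q)+\gamma^2\sum_rp_rq^r\Big).
\]
Multiplying the recursion by $q^tx_{t-k}$ instead and using \eqref{eq:toep} gives
\[
q^{-1}c_{k+1}(q)=c_k(q)-\gamma\sum_rp_rq^{\min\{r,k\}}c_{|k-r|}(q).
\]
In the limit, by dominated convergence,
\begin{equation}\label{eq:yw}
\int y_\lambda\,d\nu=\sum_rp_rc_r\ge\frac\gamma2,\qquad c_k-c_{k+1}=\gamma\sum_rp_rc_{|k-r|}\quad(k\ge0).
\end{equation}

\emph{Step 3: smoothing at rate $b=\Gamma^2$.} Note that $b\le\Gamma A_1(b_*)=b_*$. Multiply the second relation in \eqref{eq:yw} by $b\beta^k$ and sum over $k$. The left side becomes $b(1-\sum_{k\ge1}b\beta^{k-1}c_k)\le2b$. For the right side, grouping terms by $k-r$ gives
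\[
\sum_{k,r\ge0}b\beta^k\lambda\alpha^rc_{|k-r|}=\frac{by_\lambda+\lambda y_b-b\lambda}{1-\alpha\beta}=\frac{by'_\lambda+\lambda y'_b}{1-\alpha\beta}\ge\frac{by'_\lambda+\lambda y'_b}{2\max\{b,\lambda\}} .
\]
Integrating against $\nu$, we obtain
\begin{equation}\label{eq:low}
\int_{\lambda\le b}y'_\lambda\,d\nu+A_1(b)\,y'_b\le\frac{4b}\gamma .
\end{equation}

\emph{Step 4: contradiction.} Let $z=\min\{\lambda,b_*\}$. By \eqref{eq:Gamma}, $\int z^2d\nu=b_*^2\Gamma=b\int z\,d\nu$. Since $\min\{z,b\}\ge z-z^2/(4b)$,
\[
bA_1(b)=\int\min\{z,b\}\,d\nu\ge\frac34\int z\,d\nu=\frac3{4b}\int z^2d\nu .
\]
Hence $\int_{\lambda\le b_*}(\lambda/b)^2d\nu\le\frac43A_1(b)$. Also $\nu(\lambda>b_*)\le A_2(b_*)=\Gamma$. Split the integral in \eqref{eq:yw} at $b$ and $b_*$, and use \eqref{eq:low}:
\[
\frac\gamma2\le\Big(\int_{\lambda\le b}y'_\lambda\,d\nu+\frac b2\Big)+\frac43A_1(b)\Big(y'_b+\frac b2\Big)+\Gamma\le\frac{16\Gamma^2}{3\gamma}+\frac76\Gamma^2+\Gamma .
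\]
As $\gamma\ge7\Gamma$ and $\Gamma\le1$, the right side is below $3\Gamma$. The left side is at least $3.5\Gamma$, a contradiction. \qed

\subsubsection*{PROOF OF PROPOSITION~\ref{p:flat}}
Choose $a$ with $\eta a=w(1-\cos(\pi/w))$. This is at most $\pi^2/(2w)$, so $a\le L$. The generating function of $\E x_t$ is $x_0/P(z)$, where
\[
P(z)=1-z+\frac{\eta a}{w}\,\frac{z(1-z^w)}{1-z}.
\]
At $z_0=\mathrm e^{\mathrm i\pi/w}$ we have $(1-z_0)P(z_0)/z_0=2\cos(\pi/w)-2+2\eta a/w=0$. So the generating function has a pole at $z_0$. If $\E x_t\to0$, then $(1-q)x_0/P(qz_0)\to0$ as $q\uparrow1$, which is impossible at a pole. \qed

\subsubsection*{PROOF OF LEMMA~\ref{l:drift}}
A superscript $+$ marks time $t+1$. Let $y=\nabla f(\phi_t^i)$ be the delivered gradient, and let $\ell$ be the tangent plane at $\phi_t^i$. Then $\E_ty=m$, $\E_t\|y\|^2=Q$ and $\E_t\ell(x)=S(x)$.

Some worker holds the current iterate, so $\|g\|^2\le MQ$ and $K\ge0$. Expanding the definition gives
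\[
K=\tfrac{\eta M}2\|m\|^2-\eta\ip mg+\tfrac\eta2Q .
\]
The upper bound on $K$ follows from $-\ip mg\le\frac M2\|m\|^2+\frac Q2$.

(a) We have $Mm^+-g^+=Mm-y$ and $MQ^+-\|g^+\|^2=MQ-\|y\|^2$. Hence $K^+=\frac{\eta M}2\|m\|^2-\eta\ip my+\frac\eta2Q$, so $\D K=\eta\ip mg-\eta\|m\|^2$. Smoothness gives $\D e\le-\eta\ip gm+H$. Add the two.

(b) Let $J=\E_t[f(x^+)-\ell(x^+)]$. Replacing one tangent plane gives $S^+(x^+)=S(x^+)+(f(x^+)-\ell(x^+))/M$. Since $e-G=S(x)-f^*$, we get $\D(e-G)=-\eta\|m\|^2+J/M$. Subtracting this from (a),
\begin{equation}\label{eq:J}
\D(G+K)\le-J/M+H .
\end{equation}
Moreover $\ell(x^+)=\ell(x)-\eta\ip y{y+\xi}$, so $J=\D e+G+\eta Q\ge\D e+G$. This proves (b).

(c) By \eqref{eq:minor} and the identity $\E_t\|g^+\|^2=Q+M\,\D Q$,
\[
J\ge\frac1{2L}\E_t\|g^+-y\|^2=\frac QL+\frac M{2L}\D Q-\frac1L\E_t\ip{g^+}y .
\]
Convexity gives $\eta\ip{g^+}{y+\xi}=\ip{g^+}{x-x^+}\le e-e^+$. Assumption~\ref{as:noise} gives
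\[
-\E_t\ip{g^+}\xi=-\E_t\ip{g^+-\nabla f(x-\eta y)}{\xi}\le L\eta\sigma^2 .
\]
Therefore
\begin{equation}\label{eq:J2}
J\ge\frac QL+\frac M{2L}\D Q+\frac{\D e}\gamma-\eta\sigma^2 .
\end{equation}
Inserting this in \eqref{eq:J} proves (c).

For $f(x)=Lx^2/2$ and $\sigma=0$, the smoothness bound, \eqref{eq:minor} and \eqref{eq:J} are equalities. The convexity step has slack exactly $L\eta^2y^2/2$. So \eqref{eq:J2} becomes an equality after adding $\eta Q/2$ to its right side. This gives $\D V=-\frac Q{LM}-\frac{\eta Q}{2M}+\frac{L\eta^2}2Q$, as claimed. \qed

\subsubsection*{PROOF OF THEOREM~\ref{th:work}}
Note that $MH=(1-\theta)Q/L+M\gamma\eta\sigma^2/2$. If $\sigma=0$, Lemma~\ref{l:drift}(c) reads $\D V\le-\theta Q/(LM)$. Since $V\ge0$ and $\|g_t\|^2\le MQ_t$, the first claim follows.

Now let Assumption~\ref{as:qg} hold. We have $\ip m{x-x^*}=S(x)-S(x^*)\ge e-G$. As $\gamma\le\sqrt2$,
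\[
\D\Big(\frac{\|x-x^*\|^2}{2\eta}\Big)\le-e+G+\frac QL+\frac{\eta\sigma^2}2 .
\]
Define
\begin{align*}
\Psi&=\frac{\|x-x^*\|^2}{2\eta}+M(e+K)+2M\Big(G+K+\frac eM\Big)+\frac{5M}\theta V,\\
Z&=e+G+\eta M\|m\|^2+\frac QL .
\end{align*}
Add the three parts of Lemma~\ref{l:drift}, with weights $M$, $2M$ and $5M/\theta$, to the previous inequality. The coefficient of $Q/L$ is at most $1+3-5=-1$. We obtain
\[
\D\Psi\le-Z+N,\qquad N=6\eta\sigma^2(1+M\gamma)/\theta .
\]
Next use $\|x-x^*\|^2\le2e/\mu$, $1/\gamma\le1/(\eta\mu)$ and $K\le\eta M\|m\|^2+\sqrt2\,Q/L$:
\[
\theta\Psi\le\Big(3M+\frac6{\eta\mu}\Big)e+7MG+8MK+\frac{5M}2\cdot\frac QL\le14\Big(M+\frac1{\eta\mu}\Big)Z .
\]
Thus $Z\ge2\rho\Psi$. Since also $Z\ge e$,
\begin{equation}\label{eq:contr}
\E_t\Psi_{t+1}\le(1-\rho)\Psi_t-e_t/2+N .
\end{equation}

Initially $G_0=0$, $m_0=g_0$ and $Q_0=\|g_0\|^2\le2L\Delta$. So $Z_0\le(3+2M\gamma)\Delta\le6\sqrt M\Delta$, and
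\begin{equation}\label{eq:init}
\Psi_0\le3\sqrt M\Delta/\rho .
\end{equation}
Multiply \eqref{eq:contr} by $w_t=(1-\rho)^{-t-1}$, take expectations and telescope:
\[
\sum_{t<T}w_t\,\E e_t\le2\Psi_0+2N\sum_{t<T}w_t .
\]
Finally, $\sum_{t<T}w_t=((1-\rho)^{-T}-1)/\rho\ge(\exp(\rho T)-1)/\rho$. Jensen's inequality completes the proof. \qed

\subsubsection*{PROOF OF COROLLARY~\ref{c:work}}
The choice of $\eta$ gives $\theta\ge1/2$. The noise term in Theorem~\ref{th:work} is then at most $24\eta\sigma^2+24ML\eta^2\sigma^2\le2\epsilon/3$. The condition on $T$ makes the other term at most $\epsilon/3$. \qed

\subsubsection*{PROOF OF THEOREM~\ref{th:worklow}}
(a) The hypothesis says that $M\gamma^2\ge2+\gamma$. By Lemma~\ref{l:drift}, $\E V_t\ge V_0>0$ for all $t$. Suppose $\E x_t^2\to0$. Then $\E Q_t\to0$, because $\E Q_{t+1}=(1-\frac1M)\E Q_t+\frac{L^2}M\E x_{t+1}^2$. We also have $G\le Lx^2+Q/L$ and $K\le\eta(M+1)Q$. Hence $\E V_t\to0$, a contradiction.

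(b) If $\gamma\ge2/\sqrt M$, then $M\gamma^2\ge2+\gamma$, and part (a) applied to the first coordinate proves the claim. Otherwise $k=\eta\mu<2/(\sqrt M\kappa)$. Let $a_t$ be the expected second coordinate of $x_t$, and let $\bar a_t$ be that of $\frac1M\sum_j\phi_t^j$. Then
\[
a_{t+1}=a_t-k\bar a_t,\qquad \bar a_{t+1}=\Big(1-\frac1M\Big)\bar a_t+\frac{a_{t+1}}M .
\]
Eliminating $\bar a_t$ gives a second-order recursion. Its characteristic roots are $1-\zeta$, where
\[
\zeta^2-\frac{1+k}M\zeta+\frac kM=0 .
\]
We have $a_1/a_0=1-k$, and the polynomial equals $k^2(1-1/M)\ne0$ at $\zeta=k$. So neither root is absent from the solution, and $\limsup_t|a_t|^{1/t}$ equals the larger modulus $r$ of the roots.

The product of the roots is $1-1/M$, so $r\ge1-1/M$. If the two values of $\zeta$ are real, they are positive, and the smaller is at most twice their product divided by their sum. Then $r\ge1-2k$. If they are not real, then $1/M<4k$. In both cases
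\[
r\ge1-\min\Big\{\frac1M,\frac8{\sqrt M\kappa}\Big\}\ge1-\frac9{M+\sqrt M\kappa}.
\]
It remains to note that $\E\|x_t\|^2\ge a_t^2$. \qed

\subsection*{Details of Section~\ref{s:hp}}
\subsubsection*{PROOF OF THEOREM~\ref{th:hp}}
(a) By Corollary~\ref{c:iid}(b), the random variable $\sum_{t\ge0}e_t$ has finite mean. So $e_t\to0$ and $x_t\to x^*$ almost surely. Apply Markov's inequality to this variable and Jensen's inequality to the average.

(b) Here $\theta=1/2$ and $1/\rho=56(M+\sqrt M\kappa)$. By \eqref{eq:contr}, $(1-\rho)^{-t}\Psi_t$ is a nonnegative supermartingale. By Ville's inequality, it stays below $\Psi_0/\delta$ for all $t$ with probability at least $1-\delta$. Combine this with $\Psi_t\ge Me_t$ and \eqref{eq:init}. \qed

\begin{lem}\label{l:kernel}
Let $h_\lambda(\omega)=\sum_{r\ge0}\lambda(1-\lambda)^r\cos(r\omega)$ for $\lambda\in(0,1]$. Then $\lambda/2\le h_\lambda(\omega)\le1$. Moreover, $h_\lambda(\omega)$ is nondecreasing in $\lambda$, and $h_\lambda(\omega)/\lambda^2$ is nonincreasing in $\lambda$.
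\end{lem}
\begin{proof}
Put $c=1-\cos\omega\in[0,2]$. Summing the series gives
\[
h_\lambda=\frac{\lambda(\lambda+\alpha c)}{\lambda^2+2\alpha c},\qquad 1-h_\lambda=\Big(1-\frac\lambda2\Big)\frac{2\alpha c}{\lambda^2+2\alpha c}.
\]
Both factors of $1-h_\lambda$ lie in $[0,1]$ and are nonincreasing in $\lambda$. This proves the bounds and the first monotonicity claim. For the second,
\[
\frac{\partial}{\partial\lambda}\ln\frac{h_\lambda}{\lambda^2}=-\frac c{\lambda(\lambda+\alpha c)}+\frac{2(c-\lambda)}{\lambda^2+2\alpha c}=\frac{\lambda^2c(1-2\alpha)-2\lambda^3-2\alpha^2c^2}{\lambda(\lambda+\alpha c)(\lambda^2+2\alpha c)} .
\]
This is nonpositive because $c(1-2\alpha)\le c\lambda\le2\lambda$.
\end{proof}

\end{document}
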